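# Posterior Sampling for Log-Concave Diffusion Priors with Polylogarithmic Dependence on Accuracy and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a diffusion model for a prior $p$ on $\mathbb R^d$ and a linear measurement $y=Ax+\xi$, how quickly can one sample $p(x\mid y)$? Xun, Gupta and Price showed that for smooth, strongly log-concave priors, error $\varepsilon$ is achievable in time polynomial in $d$, $1/\varepsilon$, the condition number $\kappa$, and the signal-to-noise ratio.

We reduce the time to $\mathrm{poly}(d,\log(\kappa/\varepsilon))$. Neither the time nor the required score accuracy depends on the signal-to-noise ratio, and noiseless measurements are allowed. The prior need only be close in total variation to a log-concave distribution, with no smoothness or strong log-concavity. The algorithm converts $L^2$-accurate scores into comparisons of an $L^1$-accurate density, and uses these in an affine-invariant annealing scheme.

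## 1 Introduction

A diffusion model represents a distribution $p$ by estimates $\widehat s_t$ of the scores $s_t=\nabla\log p_t$, where $p_t=p*\mathcal N(0,tI_d)$. To use the model for inpainting, deblurring or tomography, one observes
$$y=Ax+\xi,\qquad x\sim p,\quad \xi\sim\mathcal N(0,\eta^2I_m),$$
and asks for a sample from $p(x\mid y)$.

Under cryptographic assumptions, this is intractable for general priors [GJP+24]. Xun, Gupta and Price [XGP25, Theorem 1.1] gave an efficient algorithm for $\alpha$-strongly log-concave priors with $L$-Lipschitz score. Let $\rho=\|A\|/(\eta\sqrt\alpha)$ be the signal-to-noise ratio. Their annealed Langevin sampler reaches expected total variation error $\varepsilon$ in $\mathrm{poly}(d,m,\rho,L/\alpha,1/\varepsilon)$ steps, if the $L^4$ score error is at most $\sqrt\alpha/\mathrm{poly}(d,m,\rho,1/\varepsilon)$.

These bounds worsen as the measurement becomes more precise. They say nothing about exact inpainting, where $\eta=0$, or about the uniform distribution on a convex body. Unconditional sampling is in much better shape, since its cost can be polylogarithmic in both the accuracy and the range of length scales [CCDR26].

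> *For log-concave priors, can posterior sampling achieve the same polylogarithmic dependence, however precise the measurement is?*

### 1.1 Our Results

We show that it can. We assume that $A$ has full row rank, so $1\le m\le d$. This loses nothing, because the part of $y$ orthogonal to the range of $A$ is independent noise.

**Assumption 1** (Integrated score accuracy on $[t_{\min},t_{\max}]$). The estimate $\widehat s_t(x)$ is jointly measurable, and
$$\int_{t_{\min}}^{t_{\max}}\mathbb E_{p_t}\|\widehat s_t-s_t\|^2\,dt\le\varepsilon_{\rm score}^2 .$$

**Theorem 1.1** (Global log-concavity). *There is an absolute constant $C$ such that the following holds for $0<\varepsilon<1/2$ and $0<r\le R$. Let $p$ be a distribution on $\mathbb R^d$ with $\mathbb E_p\|x\|^2\le R^2$, and let $p^\circ$ be a log-concave distribution with covariance at least $r^2I$. Suppose Assumption 1 holds for $p$ on $[(\varepsilon/d)^Cr^2,\ (d/\varepsilon)^CR^2]$.*

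*Then for every $A$ and every $\eta\ge0$, Algorithm 1 samples from a distribution $\widehat p(x\mid y)$ with*
$$\mathbb E_y\,\mathrm{TV}\big(\widehat p(x\mid y),p(x\mid y)\big)\le\varepsilon+K\big(\varepsilon_{\rm score}+\mathrm{TV}(p,p^\circ)\big),\qquad K=O\big(md^4\log^8(d/\varepsilon)\big).$$
*On every input $y$, its expected number of score evaluations is $md^6\,\mathrm{polylog}\big(\frac{dR}{r\varepsilon}\big)$, and its expected running time is $\mathrm{poly}\big(d,\log\frac R{r\varepsilon}\big)$.*

The algorithm is given $r$ and $R$, but not $p^\circ$. If $p$ is log-concave, take $p^\circ=p$. In the setting of [XGP25] this gives the following.

**Corollary 1.2.** *Let $p$ be $\alpha$-strongly log-concave with $L$-Lipschitz score, and let $\|\mathbb Ex\|^2\le d/\alpha$. If the $L^2$ score error is at most $\sqrt\alpha/\mathrm{poly}(d/\varepsilon)$ at every smoothing level, then expected error $\varepsilon$ is achievable in expected time $\mathrm{poly}(d,\log\frac L{\alpha\varepsilon})$, for every $A$ and $\eta\geq 0$.*

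So $\rho$ disappears, and the dependence of the time on $L/\alpha$ and $1/\varepsilon$ improves exponentially. The bound on the mean only serves to locate the prior. The analysis in [XGP25] starts from a prior sample, and such a sample can replace this bound (Appendix D.1).

**Local log-concavity.** The second theorem of [XGP25] assumes near log-concavity only on balls of radius $R$, and uses an extra observation $x_0=x+\mathcal N(0,\sigma^2I_d)$. It requires $R/\sigma\ge\mathrm{poly}(d,m,\|A\|\sigma/\eta,1/\varepsilon)$. We only need $R$ to be of the order of the distance from $x_0$ to $x$.

**Theorem 1.3** (Local log-concavity). *There is an absolute constant $C$ such that the following holds for $0<\varepsilon<1/2$ and $\sigma,L>0$. Let $R=C\sigma\sqrt{d+\log(1/\varepsilon)}$, and suppose*
$$\Pr_{x'\sim p}\big[\text{on }B(x',R),\ \log p\text{ is }C^2\text{ and }-LI\preceq\nabla^2\log p\preceq\sigma^{-2}I\big]\ge1-\varepsilon .$$
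*Suppose Assumption 1 holds on $[(\varepsilon/d)^C/(L+\sigma^{-2}),\ \sigma^2]$. Then for every $A$ and $\eta\ge0$, one can sample from $\widehat p(x\mid x_0,y)$ with*
$$\mathbb E_{x_0,y}\,\mathrm{TV}\big(\widehat p(x\mid x_0,y),p(x\mid x_0,y)\big)\lesssim\varepsilon+K\varepsilon_{\rm score},$$
*using $md^6\,\mathrm{polylog}(d(1+L\sigma^2)/\varepsilon)$ score evaluations in expectation.*

| | [XGP25] | This paper |
|---|---|---|
| Prior (global case) | smooth, strongly log-concave | close to log-concave |
| Time and score accuracy, in the signal-to-noise ratio | polynomial | independent; $\eta=0$ allowed |
| Time, in the condition number | polynomial | polylogarithmic |
| Time, in $1/\varepsilon$ | polynomial | polylogarithmic |
| Score error | $L^4$ at every level | $L^2$, integrated over levels |
| Radius $R/\sigma$ (local case) | polynomial in $d$, $m$, $1/\varepsilon$ and the signal-to-noise ratio | $O(\sqrt{d+\log(1/\varepsilon)})$ |

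We have not optimized the powers of $d$. When $\rho$ and $\varepsilon$ are constants, the explicit accuracy requirement in [XGP25] is a milder power of $d$ than the one in Corollary 1.2.

**Algorithm 1.** Appendix A supplies approximate prior samples and a positive function $q\approx p$. It also shows how to make the accept/reject decisions below without evaluating $q$. For a small $\delta=(\varepsilon/d)^{O(1)}$, set
$$\Lambda=\log\tfrac{2d}\delta,\qquad n=\lceil Cd\Lambda^3\rceil,\qquad k=\lceil Cd^3\Lambda^2\rceil,$$
$$\theta=\frac1{C\Lambda(m+\Lambda)},\qquad N=\Big\lceil\frac{4\log(d/\delta)}{\log(1+\theta)}\Big\rceil,\qquad\tau_i=(1+\theta)^{N-i}\frac{\delta^2}{d^3}.$$

1. Let $\Gamma$ be the empirical covariance of $n$ prior samples, and return $0$ if it is singular. Put $V_i=\tau_iA\Gamma A^\top+\eta^2I_m$.
2. Set $y_N=y$, and $y_{i-1}=y_i+\mathcal N(0,V_{i-1}-V_i)$ for $i=N,\dots,1$. Let $\ell_i(x)$ be the density of $\mathcal N(Ax,V_i)$ at $y_i$.
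3. Draw two fresh groups of $n$ prior samples, called particles.
4. For $i=1,\dots,N$, update the two groups in turn. To update a group, compute the empirical mean $\widehat\mu$ and covariance $\widehat\Sigma$ of the other group. Then apply $k$ moves with $f=q\ell_i$ to each particle, independently.
5. Let $X$ be the first particle. Return $X+U$, where
$$U\sim\mathcal N\big(\tau_N\Gamma A^\top V_N^{-1}(y-AX),\ \ \tau_N\Gamma-\tau_N^2\Gamma A^\top V_N^{-1}A\Gamma\big).$$

A *move* from $x$ does nothing with probability $1/2$. Otherwise it draws $w\sim\mathcal N(\widehat\mu,\widehat\Sigma/(400d))$ and a uniform $\lambda\in\{\frac d{d+1},\frac{d+1}d\}$. It then jumps to $x'=w+\lambda(x-w)$ with probability
$$\frac{\lambda^df(x')}{f(x)+\lambda^df(x')}.\tag{1}$$

## 2 Notation and Background

We write $\varphi_t$ for the density of $\mathcal N(0,tI_d)$, $H$ for differential entropy, and $\|\cdot\|_1$ for the Lebesgue $L^1$ norm. The letters $C$ and $c$ denote sufficiently large and small absolute constants, and $\lesssim$ hides absolute constants. Time counts real arithmetic operations, draws from standard distributions, and score evaluations. A standard Gaussian $g\in\mathbb R^d$ satisfies $\Pr[\|g\|>\sqrt d+u]\le e^{-u^2/2}$.

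**Unconditional sampling and density estimation.** Chen, Chewi, Daskalakis and Rakhlin [CCDR26] obtained polylogarithmic dependence on $1/\varepsilon$ for unconditional sampling from $L^2$-accurate scores. They use rejection sampling with Poisson coins, a device from exact simulation [BR05]. We include a slower variant of their sampler to keep the proof self-contained.

Our function $\log q$ is the evidence lower bound of a diffusion model [SDME21, KSPH21]. Chewi, Kalavasis, Mehrotra and Montasser [CKMM25] reduced PAC density estimation to score estimation. We implement (1) by the two-coin method of [GLR17], which Lam et al. [LFW+26] applied to score-based samplers.

**Posterior sampling.** The closest work is [XGP25]. We take three ideas from it: annealing by adding noise to $y$, averaging errors over $y$, and treating $p(x\mid x_0)$ as a new prior.

Other guarantees depend on the susceptibility of the prior [BH24] or on a spectral gap that can be exponentially small [XC24], or are asymptotic [JLC+26]. Chang et al. [CDJ+25] prove Wasserstein bounds for semi-log-concave posteriors, in terms of a condition number of the measurement. Lee, Xu and Chi [LXC26] handle sparse priors in time polynomial in $1/\eta$ and $1/\varepsilon$. We know of no earlier $\mathrm{poly}(d,\log(\kappa/\varepsilon))$ bound for posterior sampling from estimated scores of log-concave priors.

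**Log-concave sampling.** Our move is the stretch move of Goodman and Weare [GW10], with a Gaussian center in place of another particle. Alternating between two groups follows [FHLG13], and re-estimating the covariance during annealing follows [LV06]. The mixing analysis is the usual conductance argument. Warm starts were used to tolerate average-case errors in [LLT22].

**Comparison with computational lower bounds.** The hard prior of [GJP+24] is a mixture of exponentially many separated components, so it is far from log-concave. Hardness for general priors persists with exact scores and rank-one quadratic tilts [MRR26]. Theorem 1.1 shows that ill-conditioning, sharp boundaries and vanishing noise do not by themselves cause hardness.

## 3 Techniques

The step size of Langevin dynamics is set by the narrowest direction of the posterior, and its mixing time by the widest. Preconditioning would fix this, but Assumption 1 is not invariant under preconditioning. It allows score errors of order about $\varepsilon_{\rm score}/\sqrt t$ at level $t$, which can overwhelm the true score in a wide direction. We therefore first pass to a notion of accuracy that is affine invariant.

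### 3.1 From Score Accuracy to Density Accuracy

Let $F$ be the evidence lower bound computed from the estimated scores, and let $q=e^F$. Accurate scores make $F$ nearly equal to $\log p$ on average under $p$. This alone would not suffice, because a Markov chain also proposes points outside the support, where the scores are uncontrolled.

However, $\int q\le1$ holds for *arbitrary* score estimates. Once $q$ accounts for nearly all the mass of $p$, it has almost none left to place elsewhere. Hence $\|q-p\|_1\lesssim\varepsilon_{\rm score}+\delta$. This error is unchanged by affine maps and, on average over $y$, by conditioning. It changes the acceptance probabilities (1) by a comparable amount on average.

### 3.2 Annealing with an Adaptive Geometry

Consecutive posteriors $p(x\mid y_{i-1})$ and $p(x\mid y_i)$ are close. Samples from the first therefore provide both a warm start and a preconditioner for the second. A contraction toward the center is accepted with constant probability even from a corner of the support, so the chain converges exponentially fast without smoothness.

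The annealing noise is shaped by the prior covariance, and it stops at relative variance $\delta^2/d^3$. The number of phases thus does not depend on $\|A\|/\eta$ or on the condition number. Step 5 reassigns the remaining noise from the measurement to the signal. This amounts to using a slightly smoothed prior, and it returns an exact solution of $Ax=y$ when $\eta=0$.

**Proof organization.** Appendix A builds samples and density comparisons from scores. Appendix B analyzes the moves, and Appendix C the noise schedule. Appendix D proves the theorems.

## A Samples and Density Comparisons from Scores

Algorithm 1 uses the prior only through the following interface.

**Definition A.1.** We have *$(\zeta,\delta)$-access* to a density $p$ if both of the following hold.

1. We can draw independent samples from a law within total variation $\zeta$ of $p$.
2. There is a function $q>0$ with $\|q-p\|_1\le\zeta$ such that, given $x,x'\in\mathbb R^d$ and $a>0$, we can flip a fresh coin whose heads probability is within $\delta$ of $\frac{a\,q(x')}{q(x)+a\,q(x')}$.

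This appendix constructs such access, without using log-concavity.

**Lemma A.2.** *Let $\mathbb E_p\|x\|^2\le R^2$, $0<\delta<1/2$, $T=R^2/\delta^2$ and $0<t_0<T$. Put $\Lambda_0=\log\frac{2T}{t_0\delta}$. Under Assumption 1 on $[t_0,T]$, we have $(\zeta,\delta)$-access to $p_{t_0}$ with $\zeta\lesssim\varepsilon_{\rm score}+\delta$. Each sample or coin uses $O((d+\Lambda_0)^2\Lambda_0^3)$ score evaluations in expectation.*

### A.1 Clipping and Poisson Coins

Let $D=C\sqrt{d+\Lambda_0}$ and $\omega=e^{-D^2/8}$. Since $D\ge2\sqrt d$, we have $\Pr[\|g\|>D+u]\le\omega e^{-u^2/2}$. For large $C$ it follows that
$$\mathbb E(\|g\|-D)_+\le2\omega,\qquad\mathbb E(\|g\|-D)_+^2\le2\omega,\qquad D^4\Lambda_0\,\omega\le\delta^2.\tag{2}$$

Let $b_t(x)$ be the projection of $\widehat s_t(x)$ onto the ball of radius $D/\sqrt t$, and define
$$\mathcal E(t,t')=\int_t^{t'}\mathbb E_{p_u}\|b_u-s_u\|^2\,du .$$
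Projection is a contraction, so $\|b_t-s_t\|\le\|\widehat s_t-s_t\|+(\|s_t\|-D/\sqrt t)_+$. Tweedie's formula gives $\sqrt t\,s_t(x+\sqrt tg)=-\mathbb E[g\mid x+\sqrt tg]$. By Jensen's inequality and (2), the last term therefore has second moment at most $2\omega/t$. Hence
$$\mathcal E(t_0,T)\le2\varepsilon_{\rm score}^2+4\delta^2.\tag{3}$$

Write $\mathrm{clip}$ for projection onto $[-1,1]$. Given independent copies $W_j$ of a variable $W\in[-1,1]$, draw $J\sim\mathrm{Poisson}(2)$ and report heads with probability $\prod_{j\le J}\frac{1+W_j}2$. This *Poisson coin* has heads probability exactly $e^{\mathbb EW-1}\ge e^{-2}$, and it uses two copies on average.

### A.2 A Functional of the Brownian Bridge

Fix $t_0\le t<t'\le T$ and put $h=t'-t$. For $z,w\in\mathbb R^d$, the Brownian bridge from $z$ to $w$ has at time $u$ the law of
$$z_u=z+\tfrac{u-t}h(w-z)+\sqrt{\tfrac{(u-t)(t'-u)}h}\,g .$$
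Define
$$G_{t,t'}(z,w)=\int_t^{t'}\mathbb E_g\Big[\Big\langle b_u(z_u),\frac{z-z_u}{u-t}\Big\rangle-\frac12\|b_u(z_u)\|^2\Big]du.\tag{4}$$
The integral converges absolutely, because $b$ is bounded and
$$\Big\|\frac{z-z_u}{u-t}\Big\|\le\frac{\|w-z\|}h+\frac{\|g\|}{\sqrt{u-t}}.\tag{5}$$

**Lemma A.3.**

*(a) For every $w$, $\ \int\varphi_h(w-z)\,e^{G_{t,t'}(z,w)}dz\le1$.*

*(b) If $z\sim p_t$ and $w\sim\mathcal N(z,hI)$, then $\ \mathbb E\,G_{t,t'}(z,w)=H(p_{t'})-H(p_t)-\frac12\mathcal E(t,t')$.*

*Proof.* (a) Let $B$ be a Brownian motion started at $w$, and let
$$M=\int_0^h\langle b_{t'-v}(B_v),dB_v\rangle-\frac12\int_0^h\|b_{t'-v}(B_v)\|^2dv .$$
Since $b$ is bounded, $\mathbb Ee^M=1$. In the filtration enlarged by $B_h$, we have $dB_v=\frac{B_h-B_v}{h-v}dv+d\widetilde B_v$ for a Brownian motion $\widetilde B$. The integral against $\widetilde B$ has conditional mean zero given $B_h$. Substituting $u=t'-v$ gives $\mathbb E[M\mid B_h]=G_{t,t'}(B_h,w)$. Conditional Jensen's inequality proves (a).

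(b) Now $z_u-z\sim\mathcal N(0,(u-t)I)$ independently of $z$. So $z_u\sim p_u$, and $\mathbb E[\frac{z-z_u}{u-t}\mid z_u]=s_u(z_u)$ by Tweedie's formula. Therefore
$$\mathbb E\,G_{t,t'}=\int_t^{t'}\mathbb E_{p_u}\big[\langle b_u,s_u\rangle-\tfrac12\|b_u\|^2\big]du=\frac12\int_t^{t'}\mathbb E_{p_u}\|s_u\|^2du-\frac12\mathcal E(t,t').$$
De Bruijn's identity $\frac d{du}H(p_u)=\frac12\mathbb E_{p_u}\|s_u\|^2$ proves (b). ∎

### A.3 Proof of Lemma A.2

By convexity, $\mathrm{KL}(p_T\,\|\,\varphi_T)\le R^2/(2T)=\delta^2/2$.

**Samples.** Divide $[t_0,T]$ into $O(D^4\Lambda_0)$ intervals $[t,t']$ with $h/t\le1/(25D^4)$. Start from $\mathcal N(0,TI)$ and cross the intervals downward as follows.

Given the point $w$ at level $t'$, propose $z=w+\sqrt h\,g'$ with $g'$ standard Gaussian. Draw $v$ uniformly from $[0,1]$ and set $u=t+hv^2$. Let $Y$ be $2hv$ times the bracket in (4), evaluated at a fresh $g$. Then $\mathbb E[Y\mid z,w]=G(z,w)$, where $G=G_{t,t'}$. By (5),
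$$|Y|\le\tfrac2{5D}\big(\|g'\|+\|g\|\big)+\tfrac1{25}.$$
Consequently $|Y-\mathrm{clip}\,Y|\le(\|g'\|-D)_++(\|g\|-D)_+$. Put $\overline G(z,w)=\mathbb E[\mathrm{clip}\,Y\mid z,w]$. By (2), $\mathbb E|G-\overline G|\le4\omega$ under any joint law with $z-w\sim\mathcal N(0,hI)$.

Accept $z$ using the Poisson coin for $\mathrm{clip}\,Y$, and repeat until a proposal is accepted. This takes $O(1)$ score evaluations in expectation. The accepted point has density $\varphi_h(w-z)e^{\overline G(z,w)}/Z(w)$, for a normalizer $Z(w)$. Since $\overline G\le1$, we have $e^{\overline G}\le e^G+e\,|G-\overline G|$. Lemma A.3(a) then gives $Z(w)\le1+4e\omega$.

The true reverse kernel is $p_t(z)\varphi_h(w-z)/p_{t'}(w)$. By Lemma A.3(b), its divergence from our kernel, averaged over $w\sim p_{t'}$, is
$$H(p_{t'})-H(p_t)-\mathbb E\overline G+\mathbb E\log Z(w)\le\tfrac12\mathcal E(t,t')+15\omega .$$
The chain rule, (2) and (3) give $\mathrm{KL}(p_{t_0}\,\|\,\text{output})\lesssim\varepsilon_{\rm score}^2+\delta^2$. Pinsker's inequality gives part 1 of the definition.

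**The function $q$.** Define $q=e^F$, where
$$F(z)=\mathbb E_{w\sim\mathcal N(z,(T-t_0)I)}\big[\log\varphi_T(w)+G_{t_0,T}(z,w)\big].$$
Jensen's inequality and Lemma A.3(a) give
$$\int q\le\iint\varphi_T(w)\,\varphi_{T-t_0}(w-z)\,e^{G_{t_0,T}(z,w)}\,dz\,dw\le1 .$$
Lemma A.3(b) and (3) give
$$\mathbb E_{p_{t_0}}\log\frac{p_{t_0}}q=\mathrm{KL}(p_T\,\|\,\varphi_T)+\tfrac12\mathcal E(t_0,T)\lesssim\varepsilon_{\rm score}^2+\delta^2 .$$
Make $q$ a probability measure by placing its missing mass on one extra point. This leaves the divergence unchanged, so Pinsker's inequality yields $\|q-p_{t_0}\|_1\lesssim\varepsilon_{\rm score}+\delta$.

**Coins.** Let $S=\int_{t_0}^T\frac{du}{\sqrt{u(u-t_0)}}\le\log\frac{4T}{t_0}\le\Lambda_0$. Draw $u\in[t_0,T]$ with density $1/(S\sqrt{u(u-t_0)})$, and set
$$Y(z)=-S\Big[\sqrt u\,\langle b,g\rangle+\tfrac12\sqrt{u(u-t_0)}\,\|b\|^2\Big],\qquad b=b_u\big(z+\sqrt{u-t_0}\,g\big).$$
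Averaging (4) over $w$ shows that $F(z)=\mathrm{const}-\frac{\|z\|^2}{2T}+\mathbb EY(z)$. Also $|Y(z)|\le S(D\|g\|+D^2/2)$, so $Y(z)$ has sub-Gaussian norm $O(\Lambda_0D^2)$ for every $z$.

Write $\phi(v)=1/(1+e^{-v})$. The desired heads probability is $\phi(a_0+\mu)$, where
$$a_0=\log a-\frac{\|x'\|^2-\|x\|^2}{2T},\qquad\mu=\mathbb E[Y(x')-Y(x)].$$
The number $a_0$ is known. Let $W$ be an average of $\lceil C\Lambda_0^3D^4\rceil$ independent copies of $Y(x')-Y(x)$, and let $W_0$ be an independent copy of $W$. Sub-Gaussian concentration gives $\mathbb E(|W-W_0|-1)_+\le\delta$.

Draw $W_0$ once. Put $o=e^{a_0+W_0+1}$ and $v=\mathbb E[\mathrm{clip}(W-W_0)\mid W_0]$. Then repeat the following round until it returns.

- With probability $1/(1+o)$, return tails.
- Otherwise flip the Poisson coin for $\mathrm{clip}(W-W_0)$, and return heads if it lands heads.

Each round returns with probability at least $e^{-2}$, which gives the cost bound. Given $W_0$, the heads probability is $\frac{oe^{v-1}}{1+oe^{v-1}}=\phi(a_0+W_0+v)$. Finally, $\mathbb E|W_0+v-\mu|\le\mathbb E(|W-W_0|-1)_+\le\delta$, and $\phi$ is $1$-Lipschitz. ∎

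## B Convergence Between Nearby Log-Concave Distributions

Say that $(\widehat\mu,\widehat\Sigma)$ *fits* $\pi$ if, in coordinates where $\pi$ is isotropic (mean $0$, covariance $I$), we have $\|\widehat\mu\|\le0.1$ and $\frac12I\preceq\widehat\Sigma\preceq2I$. For fixed $(\widehat\mu,\widehat\Sigma)$, let $P_f$ be the kernel of one move, with the convention $0/0=0$ in (1). This appendix establishes the following bound.

**Lemma B.1.** *Let $\pi,\pi^\circ$ be log-concave densities with $\mathrm{TV}(\pi,\pi^\circ)\le0.02$, and let $(\widehat\mu,\widehat\Sigma)$ fit $\pi^\circ$. Let $f>0$. Start from a density $\pi'$ and make $k=\lceil Cd^3\Lambda^2\rceil$ moves, each with acceptance probability within $\delta$ of (1). The total variation distance from the result to $\pi$ is at most*
$$\int(\pi'-1.01\pi)_+\ +\ \delta\ +\ k\big(\delta+2\|f-\pi\|_1\big).$$

Marginals of log-concave densities are log-concave. We also use the following published facts.

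- **(F1)** A log-concave $X\in\mathbb R$ with variance $v$ has density at most $v^{-1/2}$, and $\Pr[X\ge\mathbb EX]\ge1/e$ [LV07].
- **(F2)** An isotropic log-concave $X\in\mathbb R^d$ satisfies $\Pr[\|X\|>u\sqrt d]\le e^{1-u}$ [LV07].
- **(F3)** If $\pi$ is log-concave with covariance at most $vI$, and $S_1,S_2$ are at distance at least $\Delta$, then
$$\pi\big((S_1\cup S_2)^c\big)\gtrsim\frac{\Delta\,\min(\pi(S_1),\pi(S_2))}{\sqrt{v\log2d}}.$$
This is the integrated form of the isoperimetric inequality of [Kla23].
- **(F4)** A lazy reversible kernel with conductance $\Phi$ contracts mean-zero functions in $L^2(\pi)$ by a factor $1-c\Phi^2$ [LS88].
- **(F5)** Take $n$ i.i.d. positive semidefinite $s\times s$ matrices of norm at most $M$, whose mean has spectrum in $[0.99,1]$. Their average has spectrum in $[0.9,1.1]$, except with probability $2se^{-cn/M}$ [Tro12].

### B.1 Geometry of Log-Concave Distributions

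**Lemma B.2.** *Let $\pi,\pi^\circ$ be log-concave densities with $\pi^\circ$ isotropic and $\mathrm{TV}(\pi,\pi^\circ)\le0.02$. Then $\mathrm{Cov}(\pi)\preceq64I$. Moreover, for all $x$, all $\|w\|\le0.3$ and all $0<a<1$,*
$$\pi\big((1-a)x+aw\big)\ge e^{-8ad}\,\pi(x).\tag{6}$$

*Proof.* For a unit vector $u$, Chebyshev's inequality gives $\pi(|\langle u,x\rangle|\le2)\ge\frac34-0.02\ge\frac12$. By (F1) this probability is at most $4\,\mathrm{Var}_\pi(\langle u,x\rangle)^{-1/2}$. This proves the covariance bound.

Let $M=\sup\pi$. Integrate $\pi(\frac{x+x^*}2)\ge\sqrt{\pi(x)\pi(x^*)}$ over $x$, and take the supremum over $x^*$. This gives $\int\sqrt\pi\le2^d/\sqrt M$. So the convex set $S=\{\pi\ge e^{-8d}M\}$ satisfies
$$\pi(S^c)\le e^{-4d}\sqrt M\int\sqrt\pi\le(2e^{-4})^d<0.04,$$
and hence $\pi^\circ(S^c)<0.06$.

If $w\notin S$, then some open halfspace with $w$ on its boundary misses $S$. By (F1), its $\pi^\circ$-mass is at least $1/e-\|w\|$. This forces $\|w\|>1/e-0.06>0.3$. So $\|w\|\le0.3$ implies $\pi(w)\ge e^{-8d}\pi(x)$, and log-concavity gives (6). ∎

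**Lemma B.3.** *If $\pi$ is a log-concave density with covariance $\Sigma$, then*
$$\mathrm{TV}\big(\pi,\ \pi*\mathcal N(0,\Omega)\big)\le60d\sqrt{\mathrm{tr}(\Sigma^{-1}\Omega)}.$$

*Proof.* We may assume that $X\sim\pi$ is isotropic. For $\|w\|\le0.3$, (6) shows that $(1-a)X+aw$ has density at most $(1-a)^{-d}e^{8ad}\pi$. Its law is therefore within $1-(1-a)^de^{-8ad}\le9ad$ of $\pi$.

Given $0<\|v\|<0.3$, take $a=\|v\|/0.3$, and use this bound with $w=0$ and with $w=v/a$:
$$\mathrm{TV}(X+v,X)\le\mathrm{TV}\big(X+v,(1-a)X+v\big)+\mathrm{TV}\big((1-a)X+v,X\big)\le60d\|v\|.$$
The final bound is trivial for larger $v$. Average over $v\sim\mathcal N(0,\Omega)$. ∎

**Lemma B.4.** *The empirical mean and covariance of $n=\lceil Cd\Lambda^3\rceil$ independent samples from a log-concave density fit it with probability at least $1-\delta$.*

*Proof.* Assume that the density is isotropic, and let $B=\sqrt d\,(1+\log\frac{2n}\delta)$. The ratio $n/(B^2\Lambda)$ exceeds any given constant once $C$ is large. By (F2), all samples have norm at most $B$, except with probability $\delta/2$.

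Let $v=(1,X)\,\mathbf 1\{\|X\|\le B\}\in\mathbb R^{d+1}$. The matrix $I-\mathbb Evv^\top$ is positive semidefinite. Integrating (F2) bounds its trace by $O(B^2\delta/n)\le0.01$. By (F5), the empirical average of $vv^\top$ is within $0.1$ of $I$ in operator norm, except with probability $\delta/2$. Its blocks give $\|\widehat\mu\|\le0.1$ and $0.89I\preceq\widehat\Sigma\preceq1.1I$. ∎

### B.2 Conductance of the Moves

**Lemma B.5.** *Under the hypotheses of Lemma B.1, $P_\pi$ is reversible with respect to $\pi$, and its conductance satisfies $\Phi\gtrsim(d^3\log2d)^{-1/2}$.*

*Proof.* For fixed $w$, the maps with factors $\lambda$ and $1/\lambda$ are inverse to each other, and $dx'=\lambda^ddx$. Reversibility follows from
$$\pi(x)\frac{\lambda^d\pi(x')}{\pi(x)+\lambda^d\pi(x')}\,dx=\pi(x')\frac{\lambda^{-d}\pi(x)}{\pi(x')+\lambda^{-d}\pi(x)}\,dx'.$$

The move commutes with affine changes of coordinates, so assume that $\pi^\circ$ is isotropic. Put $a=\frac1{d+1}$. Since $\mathbb E\|w-\widehat\mu\|^2\le1/200$, Markov's inequality gives $\|w\|\le0.3$ with probability at least $7/8$.

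Suppose $\|w\|\le0.3$, $\lambda=1-a$ and $\pi(x)>0$. By (6) and $(1-a)^d\ge1/e$, we have $\lambda^d\pi(x')\ge e^{-9}\pi(x)$. So with $c_0=\frac1{4(1+e^9)}$, every set $S$ satisfies
$$P_\pi(x,S)\ge c_0\Big(\Pr\big[(1-a)x+aw\in S\big]-\tfrac18\Big).$$
The Gaussian $(1-a)x+aw$ has covariance at least $\frac{a^2}{800d}I$. By Pinsker's inequality, changing $x$ by at most $\Delta=\frac a{60\sqrt d}$ changes its law by at most $1/4$. Thus any two points of positive density with $\|x-\widetilde x\|\le\Delta$ satisfy
$$P_\pi(x,S^c)+P_\pi(\widetilde x,S)\ge c_0/2.\tag{7}$$

Let $\pi(S)\le1/2$. Among points of positive density, define
$$S_1=\{x\in S:P_\pi(x,S^c)<c_0/4\},\qquad S_2=\{x\notin S:P_\pi(x,S)<c_0/4\},$$
and let $S_3=(S_1\cup S_2)^c$. By reversibility, the flow out of $S$ is at least $\frac{c_0}8\pi(S_3)$.

If $S_1$ or $S_2$ has mass below $\pi(S)/2$, then $\pi(S_3)\ge\pi(S)/2$. Otherwise, (7) puts $S_1$ and $S_2$ at distance at least $\Delta$. Then (F3) and Lemma B.2 give $\pi(S_3)\gtrsim\Delta\,\pi(S)/\sqrt{\log2d}$. Both cases give the stated conductance. ∎

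### B.3 Proof of Lemma B.1

Coupling the coins shows that replacing them by exact ones costs at most $k\delta$. It remains to bound the distance from $\pi'P_f^k$ to $\pi$.

For $u,\widetilde u>0$ and $v,\widetilde v\ge0$,
$$u\Big|\frac v{u+v}-\frac{\widetilde v}{\widetilde u+\widetilde v}\Big|=\frac u{u+v}\cdot\frac{|(v-\widetilde v)\widetilde u-(u-\widetilde u)\widetilde v|}{\widetilde u+\widetilde v}\le|u-\widetilde u|+|v-\widetilde v|.$$
Apply this with $(u,v)=(\pi(x),\lambda^d\pi(x'))$ and $(\widetilde u,\widetilde v)=(f(x),\lambda^df(x'))$. For fixed $w$ and $\lambda$, each term on the right integrates over $x$ to $\|f-\pi\|_1$. Half of the moves do nothing, so
$$\int\pi(x)\,\mathrm{TV}\big(P_f(x,\cdot),P_\pi(x,\cdot)\big)\,dx\le\|f-\pi\|_1.\tag{8}$$

Let $\nu=\min(\pi',1.01\pi)$. It has mass $1-\beta$, where $\beta=\int(\pi'-1.01\pi)_+$. By stationarity, $\nu P_\pi^j\le1.01\pi$ for all $j$. The identity
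$$\nu P_f^k-\nu P_\pi^k=\sum_{j<k}\nu P_\pi^j(P_f-P_\pi)P_f^{k-1-j}$$
and (8) give $\|\nu P_f^k-\nu P_\pi^k\|_1\le2.02\,k\|f-\pi\|_1$.

By Lemma B.5 and (F4), $\|\nu P_\pi^k-(1-\beta)\pi\|_1\le1.01(1-c\Phi^2)^k\le\delta$. Adding the two bounds and restoring the missing mass gives
$$\|\pi'P_f^k-\pi\|_1\le2\beta+\delta+2.02\,k\|f-\pi\|_1.$$
Dividing by two completes the proof. ∎

## C The Noise Schedule

Let $p$ be a density with covariance $\Sigma$, and fix $\Gamma$ with $\frac12\Sigma\preceq\Gamma\preceq2\Sigma$. Consider the experiment
$$x\sim p,\qquad u\sim\mathcal N(0,\tau_N\Gamma),\qquad y_N=A(x+u)+\xi,\tag{9}$$
with $y_{N-1},\dots,y_0$ generated as in Algorithm 1. Given $x$, we have $y_i\sim\mathcal N(Ax,V_i)$. So the law of $x$ given $y_i$ is $\pi_i=p\ell_i/Z_i$, where $Z_i$ is the marginal density of $y_i$. Define
$$\beta_i=\int(\pi_{i-1}-1.01\pi_i)_+,\qquad\zeta_i=\|q\ell_i/Z_i-\pi_i\|_1 .$$

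**Lemma C.1.** *In experiment (9),*
$$\mathbb E\,\mathrm{TV}(\pi_0,p)\le\delta,\qquad\mathbb E\zeta_i=\|q-p\|_1,\qquad\mathbb E\beta_i\le3\delta.$$

*Proof.* **The first posterior.** We have $A\Sigma A^\top\preceq2V_0/\tau_0$ and $\tau_0\ge d/\delta^2$. Hence
$$\mathbb E\,\mathrm{KL}(\pi_0\,\|\,p)=I(x;y_0)\le\tfrac12\mathrm{tr}(V_0^{-1}A\Sigma A^\top)\le m/\tau_0\le\delta^2.$$
Pinsker's inequality gives the first claim.

**The density error.** Since $\ell_i$ integrates to one in $y_i$,
$$\mathbb E\zeta_i=\iint|q-p|\,\ell_i\,dx\,dy_i=\|q-p\|_1.$$

**Consecutive posteriors.** Condition on $y_{i-1}$. Let $Q_x$ be the density of $y_i$ given $x$ and $y_{i-1}$, and let $\overline Q=\mathbb E_{\widetilde x\sim\pi_{i-1}}Q_{\widetilde x}$. Because $x\to y_i\to y_{i-1}$ is a Markov chain, $\pi_i(x)\overline Q(y_i)=\pi_{i-1}(x)Q_x(y_i)$. By convexity,
$$\mathbb E[\beta_i\mid y_{i-1}]=\mathbb E_x\int(\overline Q-1.01Q_x)_+\le\mathbb E_{x,\widetilde x}\int(Q_{\widetilde x}-1.01Q_x)_+,\tag{10}$$
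where $x,\widetilde x$ are independent draws from $\pi_{i-1}$.

Write $V=V_i$ and $V'=V_{i-1}$. These matrices commute, and $V\prec V'\preceq(1+\theta)V$. Gaussian conditioning gives
$$Q_x=\mathcal N\big(Ax+VV'^{-1}(y_{i-1}-Ax),\ V-VV'^{-1}V\big).$$
With $v=A(x-\widetilde x)$, the squared Mahalanobis distance between $Q_x$ and $Q_{\widetilde x}$ is
$$\Delta^2=v^\top(V^{-1}-V'^{-1})v\le\theta\,\|V'^{-1/2}v\|^2 .$$
After averaging over $y_{i-1}$, both $V'^{-1/2}(y_{i-1}-Ax)$ and $V'^{-1/2}(y_{i-1}-A\widetilde x)$ are standard Gaussians in $\mathbb R^m$. So, except with probability $2\delta$,
$$\Delta^2\le4\theta\big(\sqrt m+\sqrt{2\Lambda}\big)^2\le\frac{16}{C\Lambda}.$$
On this event, the last integral in (10) is at most $\Pr[\mathcal N(\Delta^2/2,\Delta^2)>\log1.01]\le\delta$. It is always at most $1$, so $\mathbb E\beta_i\le3\delta$. ∎

## D Analysis of Algorithm 1

For a randomized algorithm $\mathcal A$, let $\mathrm{err}(\mathcal A,p)=\mathbb E_y\mathrm{TV}(\mathcal A(y),p(\cdot\mid y))$, with $y$ generated from the prior $p$. This equals the total variation distance between the laws of $(y,\mathcal A(y))$ and $(y,x)$. Changing the prior to $p'$ moves each of these laws by at most $\mathrm{TV}(p,p')$. Therefore, for every $\eta\ge0$,
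$$\mathrm{err}(\mathcal A,p)\le\mathrm{err}(\mathcal A,p')+2\,\mathrm{TV}(p,p').\tag{11}$$

**Lemma D.1.** *Let $0<\delta<1/2$, and suppose we have $(\zeta,\delta)$-access to a log-concave density $p$. Algorithm 1 uses at most $3n$ samples and $2Nnk$ coins, and its error is $O(Nnk(\zeta+\delta))$. Here $Nnk=O(md^4\Lambda^8)$.*

*Proof.* A move uses the coin of Definition A.1 with $a=\lambda^d\ell_i(x')/\ell_i(x)$. The counts follow, since $N=O(\Lambda^2(m+\Lambda))$.

By Lemma B.4, step 1 gives $\frac12\Sigma\preceq\Gamma\preceq2\Sigma$, except with probability $\delta+n\zeta$. This step is independent of $y$. Fix such a $\Gamma$, and let $\mathcal A$ be the rest of the algorithm. We first run $\mathcal A$ in experiment (9), and condition on $y_0,\dots,y_N$. Every $\pi_i$ is log-concave.

**One phase.** Suppose the particles enter phase $i$ with law exactly $\pi_{i-1}^{\otimes2n}$. We claim that they leave within $2(\delta+ne_i)$ of $\pi_i^{\otimes2n}$, where
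$$e_i=100\beta_i+\delta+k(\delta+2\zeta_i).$$
This is trivial if $\beta_i>0.01$. Otherwise $\mathrm{TV}(\pi_{i-1},\pi_i)\le\beta_i+0.01\le0.02$.

By Lemma B.4, the moments of the second group fit $\pi_{i-1}$, except with probability $\delta$. Given the second group, the particles of the first start independently from $\pi_{i-1}$ and move independently. Formula (1) is unchanged by rescaling $f$. So Lemma B.1 applies with
$$\pi=\pi_i,\qquad\pi^\circ=\pi'=\pi_{i-1},\qquad f=q\ell_i/Z_i.$$
After the first update, the joint law is therefore within $\delta+ne_i$ of $\pi_i^{\otimes n}\otimes\pi_{i-1}^{\otimes n}$. Starting from exactly this product law, the same argument with $\pi^\circ=\pi_i$ covers the second update. This proves the claim.

**All phases.** The initial particles are within $2n(\zeta+\mathrm{TV}(p,\pi_0))$ of $\pi_0^{\otimes2n}$. Markov kernels contract total variation, so the errors of the phases add. Take expectations and apply Lemma C.1. The law of $(y_N,X)$ is then within $O(Nnk(\zeta+\delta))$ of the law of $(y_N,x)$.

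**The last step.** Step 5 draws from the conditional law of $u$ given $(x,y_N)$ in (9), evaluated at $x=X$. So the same bound holds between $(y_N,X+U)$ and $(y_N,x+u)$. The latter pair follows the original measurement model with prior $p'=p*\mathcal N(0,\tau_N\Gamma)$. Hence $\mathrm{err}(\mathcal A,p')\lesssim Nnk(\zeta+\delta)$.

Lemma B.3 gives $\mathrm{TV}(p,p')\le60d\sqrt{2d\tau_N}\le85\delta$, and (11) finishes the proof. ∎

### D.1 Globally Log-Concave Priors

*Proof of Theorem 1.1.* Take $\delta=(\varepsilon/d)^{C_0}$ for a large constant $C_0$, and set $t_0=\delta^2r^2/d^3$ and $T=R^2/\delta^2$. The interval in the theorem contains $[t_0,T]$ once $C\ge2C_0+3$.

Convolution contracts total variation. Applying Lemma B.3 to $p^\circ$ therefore gives
$$\mathrm{TV}(p_{t_0},p^\circ)\le\mathrm{TV}(p,p^\circ)+60\delta.$$
So Lemma A.2 provides $(\zeta,\delta)$-access to $p^\circ$, with $\zeta\lesssim\varepsilon_{\rm score}+\mathrm{TV}(p,p^\circ)+\delta$.

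Apply Lemma D.1 to $p^\circ$, and return to $p$ by (11). The error is
$$O\Big(md^4\Lambda^8\big(\varepsilon_{\rm score}+\mathrm{TV}(p,p^\circ)+\delta\big)\Big).$$
For large $C_0$, the contribution of $\delta$ is at most $\varepsilon$. There are $O(md^4\Lambda^8)$ samples and coins, and each uses $d^2\,\mathrm{polylog}(\frac{dR}{r\varepsilon})$ score evaluations in expectation. The other work is linear algebra in dimension at most $d$. ∎

*Proof of Corollary 1.2.* The Cramér–Rao and Brascamp–Lieb inequalities give $I/L\preceq\mathrm{Cov}(p)\preceq I/\alpha$. Apply Theorem 1.1 with $p^\circ=p$, $r^2=1/L$, $R^2=2d/\alpha$ and accuracy $\varepsilon/2$. An $L^2$ error of $\varepsilon_0$ at every level gives
$$\varepsilon_{\rm score}\le\varepsilon_0\sqrt{t_{\max}}=\varepsilon_0\,\mathrm{poly}(d/\varepsilon)/\sqrt\alpha.$$
Since $K$ depends only on $m$, $d$ and $\varepsilon$, the stated accuracy makes $K\varepsilon_{\rm score}\le\varepsilon/2$. ∎

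If one is given an independent prior sample $\widetilde x$ instead of a bound on the mean, place the origin at $\widetilde x$. By Markov's inequality, $R^2=2d/(\alpha\varepsilon)$ is then valid with probability at least $1-\varepsilon$. The same proof gives error $2\varepsilon$.

### D.2 An Additional Gaussian Measurement

*Proof of Theorem 1.3.* We apply Theorem 1.1 to the prior $p^{x_0}=p(\cdot\mid x_0)$, with the origin at $x_0$.

Let $\delta=\varepsilon/K$, where we may assume $K\ge1$. Put $R_1=\sigma(\sqrt d+\sqrt{2\log(1/\delta)})$ and $L'=L+\sigma^{-2}$. For large $C$ we have $3R_1<R$. Let $\beta(x_0)$ be the mass of $p^{x_0}$ outside $B(x_0,R_1)$, so that $\mathbb E\beta(x_0)\le\delta$.

Call $x_0$ *good* if all three conditions hold:

- the smoothness and Hessian bounds hold on $B(x_0,2R_1)$;
- $\beta(x_0)\le1/2$;
- $\mathbb E[\|x-x_0\|^2\mid x_0]\le\sigma^2d/\varepsilon$.

They fail with probabilities at most $\varepsilon+\delta$, $2\delta$ and $\varepsilon$, respectively.

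**A nearby log-concave prior.** For good $x_0$, let $p^\circ=e^{-\Psi}$ be the normalized restriction of $p^{x_0}$ to $B(x_0,2R_1)$. On that ball, $0\preceq\nabla^2\Psi\preceq L'I$. So $p^\circ$ is log-concave, and $\mathrm{TV}(p^{x_0},p^\circ)\le\beta(x_0)$.

To bound its covariance from below, fix a unit vector $u$, and write $\partial$ for the derivative along $u$. On the ball, let $\chi(x)=\min(1,\,2-\|x-x_0\|/R_1)$. Integration by parts under $p^\circ$ gives $\mathbb E[\partial f]=\mathbb E[f\,\partial\Psi]$ for every Lipschitz $f$ that vanishes on the boundary.

Put $J^2=\mathbb E[(\chi\,\partial\Psi)^2]$. The choice $f=\chi^2\partial\Psi$ gives $J^2\le L'+2J/R_1$, so $J\le\sqrt{L'}+2/R_1$.

Next take $f=\chi h$, with $h=\langle u,x-\mathbb Ex\rangle$. Using $1/R_1\le\sqrt{L'}$, we get
$$\tfrac12\le\mathbb E\chi=\mathbb E\big[h(\chi\,\partial\Psi-\partial\chi)\big]\le\sqrt{\mathbb Eh^2}\,(J+1/R_1)\le4\sqrt{L'\,\mathbb Eh^2}.$$
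Thus $\mathrm{Cov}(p^\circ)\succeq r^2I$ with $r^2=1/(64L')$.

**Scores of $p^{x_0}$.** Let $z=x+\mathcal N(0,tI)$, and define
$$t'=\frac{t\sigma^2}{t+\sigma^2},\qquad z'=t'\Big(\frac zt+\frac{x_0}{\sigma^2}\Big).$$
Then $z'$ is a sufficient statistic of $(z,x_0)$ for $x$, and $z'=x+\mathcal N(0,t'I)$. By Tweedie's formula, the score of $p^{x_0}*\mathcal N(0,tI)$ at $z$ is
$$\frac{z'+t's_{t'}(z')-z}{t}.$$
We estimate it by substituting $\widehat s_{t'}$ for $s_{t'}$. Averaged over $x_0$, the mean squared error is $(t'/t)^2\,\mathbb E_{p_{t'}}\|\widehat s_{t'}-s_{t'}\|^2$.

Now $dt'=(t'/t)^2dt$. For large $C$, every level $t$ needed by Theorem 1.1 has $t'$ in the interval assumed in Theorem 1.3. So the integrated error $\varepsilon_{\rm score}(x_0)$ of the conditional scores satisfies $\mathbb E\,\varepsilon_{\rm score}(x_0)^2\le\varepsilon_{\rm score}^2$.

**Conclusion.** Given $x_0$, the pair $(x,y)$ follows the measurement model with prior $p^{x_0}$. For good $x_0$, apply Theorem 1.1 with this $r$ and the second-moment bound $\sigma^2d/\varepsilon$. For other $x_0$, bound the error by $1$. Averaging gives error at most
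$$(2\varepsilon+3\delta)+\varepsilon+K(\varepsilon_{\rm score}+\delta)\lesssim\varepsilon+K\varepsilon_{\rm score}.$$
The ratio of the outer and inner scales is $8\sqrt{d(1+L\sigma^2)/\varepsilon}$, which gives the stated cost. ∎
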